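# Worst-Case Sparsity of Online and Stochastic Forward-Backward Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many non-zero weights forward-backward splitting (FOBOS) can be forced to use, in the worst case over all dimensions. Suppose that the method starts at the origin, the regularizer is $\lambda\|w\|_1$, the gradients have Euclidean norm at most $G$, and $\kappa=G^2/\lambda^2>4$. For every sequence of step sizes, the largest possible support after $T$ online steps lies between $(\kappa-4)\Phi_T$ and $\kappa\Phi_T$, where $\Phi_T$ is an explicit function of the step sizes. Every non-increasing schedule has $\Phi_T\ge\frac12\log T$. For stochastic gradients of a fixed $G$-Lipschitz convex loss and step sizes proportional to $t^{-\alpha}$, $0\le\alpha\le1$, each iterate has $O(\kappa)$ non-zeros in expectation. The peak support over a run, however, grows like $\log\log T$ in the worst case, with a coefficient between $(\kappa-4)/2$ and $\kappa/2$. Mini-batches of size $\Omega(\log T)$ are necessary and sufficient to keep the worst-case expected peak bounded. The upper bounds follow from inequalities that hold for general convex regularizers, and both the upper and lower bounds extend to group sparsity and matrix rank.

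**Keywords:** forward-backward splitting, sparsity, lower bounds, online learning, stochastic convex optimization

## 1. Introduction

We first fix notation. The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\|w\|_0$ counts the non-zero entries of $w$. We write $[z]_+=\max\{z,0\}$ and use natural logarithms. Convex functions are closed and proper, and $\operatorname{prox}_\phi(v)$ is the minimizer of $\frac12\|w-v\|^2+\phi(w)$.

Duchi and Singer (2009) analyzed the iteration

$$w_{t+1}=\operatorname{prox}_{\eta_t r}(w_t-\eta_t g_t),\qquad w_1=0, \tag{1}$$

which they named FOBOS. Here $r$ is a regularizer and $g_t$ is a subgradient of the current loss or a stochastic estimate of one. The main reason to prefer Eq. (1) to the subgradient method is that its iterates can be sparse. The theorems of Duchi and Singer, however, control objective values and regret. In their experiments the stochastic iterates were denser than the deterministic ones and their supports fluctuated widely. They left a formal analysis of this effect as an open direction.

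There is a natural target for such an analysis. Let $r(w)=\lambda\|w\|_1$ and put

$$\kappa=G^2/\lambda^2 .$$

If $f$ is convex and $G$-Lipschitz, every minimizer of $f+r$ has at most $\kappa$ non-zeros, since some subgradient of $f$ has magnitude $\lambda$ on each of them. The regularized dual averaging method of Xiao (2010) meets this bound on every round whenever $\|g_t\|\le G$, since it keeps a coordinate only if the average gradient there exceeds $\lambda$ in magnitude. We ask how close FOBOS comes to $\kappa$.

Earlier work gives qualitative answers. Langford et al. (2009) study the $\ell_1$ update through its regret and report sparsity experimentally. Xiao (2010) observed that dual averaging is sparser than FOBOS, and McMahan (2010) traced the difference to the fact that FOBOS linearizes the penalties of past rounds. With exact gradients of a smooth loss, forward-backward splitting identifies the optimal support under a non-degeneracy condition, and Nutini et al. (2019) bound the time this takes. Dual averaging has identification properties even with noise (Lee and Wright, 2012; Duchi and Ruan, 2021), whereas the stochastic proximal gradient method can fail to identify the support (Poon et al., 2018). These failures do not say how large the support becomes. For the nuclear norm, Zhang et al. (2015) express their memory and error guarantees through the largest rank of the iterates, and leave open the problem of bounding it. We know of no earlier sharp, dimension-free bounds on the support or rank of online or stochastic FOBOS.

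The closest quantitative results concern the objective value of the last iterate. Standard step sizes incur a logarithmic loss there (Shamir and Zhang, 2013; Harvey et al., 2019), which a suitable decreasing schedule removes (Jain et al., 2021; Zamani and Glineur, 2025). Condat and Richtárik (2026), extending work of Grimmer and Shen, give the exact worst-case objective gap of the stochastic proximal gradient method on smooth losses for a broad class of schedules. We will see that sparsity behaves differently: no decreasing schedule removes its logarithm.

In this paper we construct examples that limit the sparsity of FOBOS, and we prove upper bounds that match them. The table summarizes the results for the peak support

$$P_T=\max_{1\le t\le T}\|w_{t+1}\|_0 .$$

It assumes $\|g_t\|\le G$, $\kappa>4$, and $\eta_t\propto t^{-\alpha}$ with $0\le\alpha\le1$. The last two rows concern a fixed convex $G$-Lipschitz loss, and $C$ is an absolute constant. The dimension of an example may depend on $\kappa$ and $T$.

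| Gradients | Some instance has $P_T$ at least | Every instance has $P_T$ at most |
|---|---|---|
| Adversarial | $\frac{\kappa-4}{2}\log T$ | $\left(\frac\kappa2+o(1)\right)\log T$ |
| Stochastic, batch size $b$ | $\frac{\kappa-4}{2}\log\frac{\log T}{3\kappa b}$, with probability at least $1-\frac1T$ | $\frac\kappa2\log\left(1+\frac{\log(T+1)}{b}\right)+C\kappa$, in expectation |
| Exact | $\kappa-1$ | $C\kappa$ |

Sec. 2 relates sparsity to the forward-looking subgradient and introduces a potential function. Sec. 3 treats online learning with arbitrary step sizes, and Sec. 4 treats stochastic and exact gradients. In Sec. 5 we transfer the bounds to other regularizers, and Sec. 6 concludes. The appendices contain the remaining proofs and a variant for bounded iterates.

## 2. Forward-Looking Subgradients and Sparsity

Throughout, $r$ is convex and is minimized at the origin. It may take the value $+\infty$, so constraints can be included in it. We work in $\mathbb R^n$, although the proofs of the upper bounds are valid in any separable Hilbert space. Eq. (1) uses the same step size in both phases of the update, which is the choice Duchi and Singer make for online and stochastic learning.

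The optimality condition for Eq. (1) provides what they call the forward-looking subgradient,

$$g^r_{t+1}=\frac{w_t-w_{t+1}}{\eta_t}-g_t\ \in\ \partial r(w_{t+1}).$$

When $r=\lambda\|\cdot\|_1$, this vector has entries $\pm\lambda$ on the support of $w_{t+1}$. Hence

$$\lambda^2\|w_{t+1}\|_0\le\|g^r_{t+1}\|^2 . \tag{2}$$

Duchi and Singer bound the right side by assumption, which for the $\ell_1$ norm amounts to the estimate $\lambda^2n$. We will bound it using only the gradients and the step sizes.

Fix a horizon $T$ and positive step sizes. For $t\le T$ define

$$S_t=\sum_{s=t}^T\eta_s,\qquad h_t=\frac{\eta_t}{S_t},\qquad \omega_t=\frac{\eta_t}{S_t+S_{t+1}}=\frac{h_t}{2-h_t},$$

with $S_{T+1}=0$. Thus $h_t$ is the fraction of the remaining step length that is spent on round $t$, and $h_T=\omega_T=1$. Our bounds are expressed through

$$\Phi_T=\sum_{t=1}^T\omega_t\qquad\text{and}\qquad\Psi_T=\sum_{t=1}^Th_t^2 .$$

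For $t<T$ we have $\omega_t=\tanh\left(\frac12\log(S_t/S_{t+1})\right)\le\frac12\log(S_t/S_{t+1})$. Therefore, for $1\le\tau\le T$,

$$\sum_{t=\tau}^T\omega_t\le1+\frac12\log\frac{S_\tau}{\eta_T}. \tag{3}$$

We call a schedule *regular* if $\eta_t$ is non-increasing and $t\eta_t$ is non-decreasing. This includes $\eta_t\propto t^{-\alpha}$ for $0\le\alpha\le1$.

For a convex function $\phi$, a point $w$ with $\phi(w)<\infty$, and $S>0$, our potential is

$$V_\phi(w,S)=\max_z\left\{\frac{2(\phi(w)-\phi(z))}{S}-\frac{\|w-z\|^2}{S^2}\right\}. \tag{4}$$

The maximum is attained at $z=\operatorname{prox}_{S\phi}(w)$. This quantity is a rescaled gap between $\phi$ and its Moreau envelope. It appears in the duality formula for the slope of a function (Ambrosio et al., 2008) and in the proximal Polyak-Łojasiewicz condition of Karimi et al. (2016). We evaluate it at the scale $S_t$. The device of tying a smoothing parameter to the remaining step length is also used by Condat and Richtárik (2026), whose potential is the envelope itself.

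We need two properties of $V$. First, the subgradient inequality gives

$$V_\phi(w,S)\le\max_p\left\{2\langle a,p\rangle-\|p\|^2\right\}=\|a\|^2\qquad\text{for all }a\in\partial\phi(w). \tag{5}$$

Second, if $f$ is convex and $G$-Lipschitz, then

$$V_r(w,S)\le2V_{f+r}(w,S)+4G^2 . \tag{6}$$

To see this, let $z=\operatorname{prox}_{Sr}(w)$ and $p=(w-z)/S\in\partial r(z)$. Then $r(w)-r(z)\ge S\|p\|^2$, so $V_r\ge\|p\|^2$. Using the same $z$ in the definition of $V_{f+r}$ yields $V_{f+r}\ge V_r-2G\sqrt{V_r}\ge\frac12V_r-2G^2$.

## 3. Sparsity Analysis of Online FOBOS

The following lemma underlies all of our upper bounds. We state it for a general convex function because Sec. 4 applies it to $f+r$ as well as to $r$.

**Lemma 1 (Bounding Potential Differences)** *Let $\phi$ be convex, let $\phi(y)<\infty$, and let $v$ be any vector. Set $y'=\operatorname{prox}_{\eta_t\phi}(y-\eta_tv)$ and $a=(y-y')/\eta_t-v$. Then*

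$$V_\phi(y',S_{t+1})\le V_\phi(y,S_t)+\omega_t\|v\|^2\qquad\text{if }t<T,$$

$$\|a\|^2\le V_\phi(y,S_T)+\omega_T\|v\|^2\qquad\text{if }t=T.$$

**Proof** Write $\eta,h,S,S'$ for $\eta_t,h_t,S_t,S_{t+1}$, and let $d=v+a$, so that $y=y'+\eta d$. Since $a\in\partial\phi(y')$,

$$\phi(y)-\phi(y')\ge\eta\langle a,d\rangle. \tag{7}$$

If $t=T$, then $S=\eta$. Choosing $z=y'$ in Eq. (4) gives

$$V_\phi(y,S)\ge2\langle a,d\rangle-\|d\|^2=\|a\|^2-\|v\|^2.$$

Now let $t<T$. Let $z$ attain the maximum in $V_\phi(y',S')$, and put $p=(y'-z)/S'$ and $q=d-p$. Then $(y-z)/S=p+hq$ and $\phi(y')-\phi(z)\le S'\langle a,p\rangle$. We use the same $z$ to bound $V_\phi(y,S)$ from below. Together with Eq. (7), this gives

$$\begin{aligned}
V_\phi(y',S')-V_\phi(y,S)
&\le2\left(\frac1{S'}-\frac1S\right)(\phi(y')-\phi(z))-\frac2S(\phi(y)-\phi(y'))+\|p+hq\|^2-\|p\|^2\\
&\le2h\langle a,p\rangle-2h\langle a,d\rangle+2h\langle p,q\rangle+h^2\|q\|^2\\
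&=2h\langle p-a,q\rangle+h^2\|q\|^2 .
\end{aligned}$$

Since $p-a=v-q$, the last line equals $2h\langle v,q\rangle-h(2-h)\|q\|^2$. Its maximum over $q$ is $\frac h{2-h}\|v\|^2$. ■

**Theorem 2** *For arbitrary vectors $g_t$ and positive step sizes, FOBOS satisfies*

$$\|g^r_{T+1}\|^2\le\sum_{t=1}^T\omega_t\|g_t\|^2 .$$

*In particular, if $r=\lambda\|\cdot\|_1$ and $\|g_t\|\le G$ for all $t$, then $\|w_{T+1}\|_0\le\kappa\Phi_T$.*

**Proof** Since $0\in\partial r(0)$, Eq. (5) gives $V_r(w_1,S_1)\le0$. Sum the inequalities of Lemma 1 with $\phi=r$, $y=w_t$ and $v=g_t$. The second claim follows from Eq. (2). ■

We next show that almost nothing is lost in this bound, whatever the step sizes. Our examples have $g_t=-x_t$ for vectors $x_t$ with non-negative entries. The $\ell_1$ update then keeps all weights non-negative and reads

$$w_{t+1,j}=\left[w_{t,j}+\eta_t(x_{t,j}-\lambda)\right]_+ .$$

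Consequently, for all $i\le t$,

$$w_{t+1,j}\ge\sum_{s=i}^t\eta_s(x_{s,j}-\lambda). \tag{8}$$

A coordinate is therefore non-zero if its weighted average input exceeds $\lambda$ on *any* window ending at the present round. Different coordinates can use windows of different lengths. Assigning one coordinate to each scale is the standard way to see that the vector-valued maximal inequality of Fefferman and Stein (1971) fails in $L^\infty$. The construction below chooses the lengths and shapes of the windows to match Theorem 2.

**Theorem 3** *Let $r=\lambda\|\cdot\|_1$ and $\kappa>4$. For any positive $\eta_1,\dots,\eta_T$ there are linear losses in dimension $n=\lceil(\kappa-4)\Phi_T\rceil$, with gradients of norm at most $G$, for which all $n$ entries of $w_{T+1}$ are non-zero.*

**Proof** Let $\mu_t=S_t+S_{t+1}$. This sequence is decreasing and satisfies $\mu_t\le2S_t$ and $\eta_t\mu_t=S_t^2-S_{t+1}^2$. With the convention $\mu_0^{-2}=0$, define

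$$\pi_i=(\kappa-4)S_i^2\left(\mu_i^{-2}-\mu_{i-1}^{-2}\right)>0,\qquad N_t=\Big\lceil\sum_{i=1}^t\pi_i\Big\rceil,\qquad N_0=0 .$$

Summation by parts gives

$$\sum_{i=1}^T\pi_i=(\kappa-4)\sum_{t=1}^T\frac{S_t^2-S_{t+1}^2}{\mu_t^2}=(\kappa-4)\Phi_T,$$

so $N_T=n$. Coordinate $j$ starts on round $i(j)=\min\{t:N_t\ge j\}$. For a number $\lambda'\in(\lambda,2\lambda)$ to be chosen, set

$$x_{t,j}=\begin{cases}\lambda'\mu_t/S_{i(j)}&t\ge i(j),\\0&t<i(j),\end{cases} \tag{9}$$

and let the loss on round $t$ be $-\langle x_t,w\rangle$. Since $\sum_{t=i}^T\eta_t\mu_t=S_i^2$, Eq. (8) yields

$$w_{T+1,j}\ge(\lambda'-\lambda)S_{i(j)}>0.$$

It remains to bound the gradients. Let $\zeta_t=N_t-\sum_{i\le t}\pi_i\in[0,1)$ be the rounding error. As $S_i^{-2}$ increases with $i$,

$$\sum_{i=1}^t\frac{N_i-N_{i-1}}{S_i^2}
=\frac{\kappa-4}{\mu_t^2}+\frac{\zeta_t}{S_t^2}-\sum_{i=1}^{t-1}\zeta_i\left(S_{i+1}^{-2}-S_i^{-2}\right)
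<\frac{\kappa}{\mu_t^2}.$$

The left side equals $\|x_t\|^2/(\lambda'\mu_t)^2$. The ratio $\|x_t\|/\lambda'$ does not depend on $\lambda'$, and we have shown that it is strictly smaller than $G/\lambda$ for each of the finitely many $t$. Taking $\lambda'$ close enough to $\lambda$ gives $\|x_t\|\le G$ for all $t$. ■

Letting $\lambda\to0$ and using Eq. (2), we find that the supremum of $\|g^r_{T+1}\|^2$ over all dimensions, regularizers, and gradients of norm at most $G$ is exactly $G^2\Phi_T$. The multiples of the $\ell_1$ norm are thus extremal among all convex regularizers, for every schedule.

**Corollary 4 (Logarithmic growth)** *Let $r=\lambda\|\cdot\|_1$ and $\kappa>4$, and consider the largest value of $\|w_{T+1}\|_0$ over all dimensions and gradients of norm at most $G$. For every non-increasing schedule it is at least $\frac{\kappa-4}2\log(2T+1)$. For every regular schedule it is at most $\kappa+\frac\kappa2\log\left(T(1+\log T)\right)$.*

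**Proof** For non-increasing steps, $\omega_t\ge1/(2(T-t)+1)$, and hence $\Phi_T\ge\frac12\log(2T+1)$. For regular steps, $\eta_t\le T\eta_T/t$, so $S_1/\eta_T\le T(1+\log T)$ and Eq. (3) applies. ■

Duchi and Singer work with non-negative losses. Since $\|w_t\|\le GS_1$, we may replace each linear loss by the hinge loss $[B-\langle x_t,w\rangle]_+$ with $B>G^2S_1$ without changing the run. Their regret bound also assumes bounded iterates. Appendix B shows that this assumption, with their tuned step size, halves the coefficient of $\log T$ but does not remove it.

## 4. Sparsity Analysis of Stochastic FOBOS

We now fix a convex $G$-Lipschitz function $f$ and deterministic step sizes. Let $\mathcal F_t$ denote the history before $g_t$ is drawn, and let $\xi_t=g_t-E[g_t\mid\mathcal F_t]$. We assume that for some $\nu\in[0,1]$, almost surely,

$$\|g_t\|\le G,\qquad E[g_t\mid\mathcal F_t]\in\partial f(w_t),\qquad E\left[e^{\langle v,\xi_t\rangle}\mid\mathcal F_t\right]\le e^{\nu G^2\|v\|^2/2} \tag{10}$$

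for all bounded $\mathcal F_t$-measurable $v$. By Hoeffding's lemma, the first condition implies the third with $\nu=1$. A mini-batch of size $b$, meaning an average of $b$ conditionally independent stochastic subgradients of norm at most $G$, has $\nu=1/b$. Exact subgradients have $\nu=0$.

### 4.1 A Lower Bound for Independent Examples

A long random sequence contains short stretches that look adversarial. We arrange for the example of Theorem 3 to appear in a stretch of length proportional to $\log T$. To reach this length, we first modify the example so that it has bounded entropy per round.

**Theorem 5** *Let $r=\lambda\|\cdot\|_1$, $\kappa>4$, $T\ge2$ and $b\ge1$. There is a finitely supported distribution over linear losses, with gradients of norm at most $G$, such that the origin is the unique minimizer of the expected regularized loss and the following holds. For every non-increasing schedule, FOBOS with independent mini-batches of size $b$ satisfies*

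$$P_T\ge\frac{\kappa-4}2\log\frac{\log T}{3\kappa b}$$

*with probability at least $1-1/T$.*

**Proof** Let $m=\lfloor\log T/(3\kappa b)\rfloor$. If $m=0$ the bound is negative and the zero loss suffices, so assume $m\ge1$. Take the vectors $x_1,\dots,x_m$ of Eq. (9) for horizon $m$ and unit step sizes. Their dimension satisfies

$$n\ge\frac{\kappa-4}2\log(2m+1)\ge\frac{\kappa-4}2\log\frac{\log T}{3\kappa b}.$$

The support of $x_s$ is $\{1,\dots,N_s\}$, with $N_s\ge1$, and every entry is smaller than $4\lambda$. Over the rounds $i(j),\dots,m$, the entries $x_{s,j}$ decrease and have average $\lambda'>\lambda$. By the Cauchy-Schwarz inequality, $\sum_sx_{s,j}^2\ge\lambda^2(m-i(j)+1)$. Summing over $j$, we obtain

$$\sum_{s=1}^mN_s=\sum_{j=1}^n(m-i(j)+1)\le\kappa m. \tag{11}$$

For each value $k$ taken by the sequence $N_s$, let $v_k$ be the first vector $x_s$ with $N_s=k$. Then $v_{N_s}\ge x_s$ in every coordinate. Let the random vector $X$ equal $v_k$ with probability $2^{-k-2}$ and equal zero with the remaining probability. The loss is $-\langle X,w\rangle$. Since $X\ne0$ with probability at most $1/4$, every entry of $E[X]$ lies in $[0,\lambda)$. The origin is therefore the unique minimizer of the expected regularized loss.

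Divide the run into $\lfloor T/m\rfloor$ disjoint windows of $m$ rounds. Call a window *good* if, for each $s\le m$, all $b$ samples on its $s$-th round equal $v_{N_s}$. By Eq. (11), each window is good with probability

$$2^{-b\sum_s(N_s+2)}\ge2^{-b(\kappa+2)m}\ge T^{-1/2}, \tag{12}$$

independently of the others. Since $m\le(\log T)/12$, there are at least $6T/\log T$ windows. The probability that none is good is at most $\exp(-6\sqrt T/\log T)\le1/T$.

Suppose that the window $t_0+1,\dots,t_0+m$ is good. For $s\ge i(j)$, both $\eta_{t_0+s}$ and $x_{s,j}$ are non-increasing in $s$. Eq. (8) and Chebyshev's sum inequality give

$$w_{t_0+m+1,j}\ge\sum_{s=i(j)}^m\eta_{t_0+s}(x_{s,j}-\lambda)\ge(\lambda'-\lambda)\sum_{s=i(j)}^m\eta_{t_0+s}>0 .$$

All $n$ coordinates are thus non-zero at the end of the window. ■

With exact gradients, FOBOS never leaves the origin on this problem, so every non-zero weight is caused by sampling.

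The last step of the proof treats each coordinate and each sample path separately. The theorem therefore remains valid when each coordinate has its own data-dependent, non-increasing step sizes, as in the diagonal composite mirror descent version of AdaGrad (Duchi et al., 2011). It also remains valid when the proximal phase uses a step smaller than $\eta_t$, since Eq. (8) still holds.

### 4.2 A Matching Upper Bound

We split the run at a round $\tau$. From $\tau$ onward we treat the gradients as adversarial. Before $\tau$ we show that the iterates stay close to a proximal point sequence for $f+r$. Stochastic and proximal trajectories are also compared by Beretta et al. (2026) in their study of objective values.

In both parts we use an auxiliary sequence $y_t$ that is pulled toward $w_t$ before each step. Given $y_t$, define

$$u_t=\frac{w_t-y_t}{S_t},\qquad\beta_t=(1-h_t)^2=\frac{S_{t+1}^2}{S_t^2},\qquad\hat y_t=y_t+\eta_t(2-h_t)u_t . \tag{13}$$

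Then $w_t-\hat y_t=\beta_t(w_t-y_t)$ and $1-\beta_t=h_t(2-h_t)\ge h_t$. The pull acts as a perturbation whose cost is given by Lemma 1.

The first lemma is a discrete, perturbed analogue of the regularizing estimate for gradient flows (Brezis, 1973). It makes no stochastic assumption.

**Lemma 6 (Late Steps)** *Suppose that $\|g_t\|\le G$ for $\tau\le t\le T$. Let $y_\tau$ be any point with $r(y_\tau)<\infty$. Then*

$$\|g^r_{T+1}\|^2\le V_r(y_\tau,S_\tau)+\|u_\tau\|^2+2G\|u_\tau\|+G^2\sum_{t=\tau}^T\omega_t .$$

**Proof** For $\tau\le t\le T$, set $y_{t+1}=\operatorname{prox}_{\eta_tr}(\hat y_t-\eta_tg_t)$. Proximal maps are non-expansive, so $\|w_{t+1}-y_{t+1}\|\le\beta_t\|w_t-y_t\|$. It follows that $\|u_t\|\le(S_t/S_\tau)\|u_\tau\|$.

Apply Lemma 1 to $y_t$ with $\phi=r$ and $v_t=g_t-(2-h_t)u_t$. The cost of round $t$ is

$$\begin{aligned}
\omega_t\|v_t\|^2&\le\omega_tG^2+2Gh_t\|u_t\|+(1-\beta_t)\|u_t\|^2\\
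&\le\omega_tG^2+2G\|u_\tau\|\frac{\eta_t}{S_\tau}+\|u_\tau\|^2\,\frac{S_t^2-S_{t+1}^2}{S_\tau^2}.
\end{aligned}$$

Each of the two fractions sums to one over $\tau\le t\le T$. Finally, $\beta_T=0$ gives $\hat y_T=w_T$. The last auxiliary step is thus the last step of FOBOS, and its subgradient $a$ in Lemma 1 is $g^r_{T+1}$. Summing over $t$ proves the claim. ■

For the early rounds we use the step size condition from Theorem 2 of Duchi and Singer (2009),

$$\tfrac12\eta_t\le\eta_{t+1}\le\eta_t, \tag{14}$$

which every regular schedule satisfies.

**Lemma 7 (Early Steps)** *Assume Eqs. (10) and (14), and let $1\le\tau\le T$. Set $y_1=0$ and $y_{t+1}=\operatorname{prox}_{\eta_t(f+r)}(\hat y_t)$ for $t<\tau$. Define*

$$Z=\|u_\tau\|^2+\sum_{t<\tau}(1-\beta_t)\|u_t\|^2,\qquad M=-2\sum_{t<\tau}h_t\langle\xi_t,u_t\rangle .$$

*Then*

$$V_{f+r}(y_\tau,S_\tau)+\|u_\tau\|^2\le G^2+Z\qquad\text{and}\qquad\tfrac34Z\le28G^2\Psi_T+M .$$

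**Proof** Since $\partial f(0)\subseteq\partial(f+r)(0)$, Eq. (5) gives $V_{f+r}(y_1,S_1)\le G^2$. By Lemma 1 with $\phi=f+r$ and $v=-(2-h_t)u_t$, round $t$ increases the potential by at most $(1-\beta_t)\|u_t\|^2$. This proves the first inequality.

The second is trivial for $\tau=1$, so let $\tau\ge2$ and fix $t<\tau$. As $f$ is continuous, $\partial(f+r)=\partial f+\partial r$. We may therefore write $y_{t+1}=\hat y_t-\eta_t(s^f+s^r)$ with $s^f\in\partial f(y_{t+1})$ and $s^r\in\partial r(y_{t+1})$. Let $\Delta=w_t-\hat y_t=\beta_tS_tu_t$ and $\Delta'=w_{t+1}-y_{t+1}$. Then

$$\Delta-\Delta'=\eta_t\left(g_t-s^f+g^r_{t+1}-s^r\right),$$

and $\langle g^r_{t+1}-s^r,\Delta'\rangle\ge0$ by monotonicity of $\partial r$. Hence

$$\begin{aligned}
\|\Delta'\|^2&=\|\Delta\|^2-2\langle\Delta-\Delta',\Delta'\rangle-\|\Delta-\Delta'\|^2\\
&\le\|\Delta\|^2-2\eta_t\langle g_t,\Delta\rangle+2\eta_t\langle s^f,\Delta'\rangle+2\eta_t\langle g_t,\Delta-\Delta'\rangle-\|\Delta-\Delta'\|^2\\
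&\le\|\Delta\|^2-2\eta_t\langle g_t,\Delta\rangle+2\eta_t\langle s^f,\Delta'\rangle+\eta_t^2G^2 .
\end{aligned}$$

Let $e_t=(f(w_t)-f(y_t))/S_t$, so that $|e_t|\le G\|u_t\|$. The subgradient inequalities at $w_t$ and at $y_{t+1}$ give

$$\langle g_t-\xi_t,\Delta\rangle\ge\beta_tS_te_t\qquad\text{and}\qquad\langle s^f,\Delta'\rangle\le S_{t+1}e_{t+1}.$$

We substitute these bounds and divide by $S_{t+1}^2=\beta_tS_t^2$. With $\rho_t=\eta_t/S_{t+1}$, the result is

$$\|u_{t+1}\|^2\le\beta_t\|u_t\|^2-2h_t\langle\xi_t,u_t\rangle-2h_te_t+2\rho_te_{t+1}+\rho_t^2G^2 .$$

Put $\gamma_t=\rho_{t-1}-h_t=(\eta_{t-1}-\eta_t)/S_t$. Summing over $t<\tau$ and using $u_1=0$ and $e_1=0$, we get

$$Z\le M+G^2\sum_{t<\tau}\rho_t^2+2\rho_{\tau-1}e_\tau+2\sum_{t=2}^{\tau-1}\gamma_te_t . \tag{15}$$

Eq. (14) implies $0\le\gamma_t\le h_t$ and $\rho_t\le2h_{t+1}$. In particular, $\sum_{t<\tau}\rho_t^2\le4\Psi_T$. Moreover, $\rho_t-h_t=\rho_th_t$ and $h_1\le h_T$, so

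$$\sum_{t=2}^T\frac{\gamma_t^2}{h_t}\le\sum_{t=2}^T\gamma_t=\sum_{t=1}^{T-1}\rho_th_t+h_1-h_T\le2\sum_{t=1}^{T-1}h_th_{t+1}\le2\Psi_T .$$

By the Cauchy-Schwarz inequality, the last two terms of Eq. (15) total at most

$$2G\Big(\rho_{\tau-1}^2+\sum_{t=2}^{\tau-1}\frac{\gamma_t^2}{h_t}\Big)^{1/2}\Big(\|u_\tau\|^2+\sum_{t<\tau}h_t\|u_t\|^2\Big)^{1/2}\le2G\sqrt{6\Psi_TZ}\le\frac Z4+24G^2\Psi_T .$$

Substituting into Eq. (15) completes the proof. ■

**Theorem 8** *Assume Eqs. (10) and (14). Then*

$$E\|g^r_{T+1}\|^2\le83\,G^2\Psi_T .$$

*Furthermore, fix $1\le\tau\le T$ and $\delta\in(0,1)$, and let $\varepsilon=\max_{t<\tau}h_t$, with $\varepsilon=0$ if $\tau=1$. With probability at least $1-\delta$,*

$$\|g^r_{T+1}\|^2\le G^2\left(\sum_{t=\tau}^T\omega_t+119\,\Psi_T+32\,\nu\varepsilon\log\frac1\delta\right).$$

**Proof** Apply Lemma 6 to the point $y_\tau$ of Lemma 7. Using Eq. (6) and $2G\|u_\tau\|\le G^2+\|u_\tau\|^2$, we obtain

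$$\|g^r_{T+1}\|^2-G^2\sum_{t=\tau}^T\omega_t\le2V_{f+r}(y_\tau,S_\tau)+2\|u_\tau\|^2+5G^2\le7G^2+2Z . \tag{16}$$

Each $u_t$ with $t\le\tau$ is a Lipschitz function of $g_1,\dots,g_{t-1}$, so it is bounded and $\mathcal F_t$-measurable. Thus $E[M]=0$ and $E[Z]\le\frac{112}3G^2\Psi_T$. Taking $\tau=T$ in Eq. (16) and using $\Psi_T\ge1$ proves the first claim.

For the second claim, Eq. (10) and iterated conditioning show that for every $\theta>0$,

$$E\exp\Big(\theta M-2\theta^2\nu G^2\sum_{t<\tau}h_t^2\|u_t\|^2\Big)\le1 .$$

The sum in the exponent is at most $\varepsilon Z$. If $\nu\varepsilon>0$, take $\theta=1/(8\nu\varepsilon G^2)$. By Markov's inequality, with probability at least $1-\delta$,

$$M\le\frac Z4+8\nu\varepsilon G^2\log\frac1\delta .$$

If $\nu\varepsilon=0$, then $M=0$ almost surely and the same inequality holds. On this event Lemma 7 gives $Z\le56G^2\Psi_T+16\nu\varepsilon G^2\log(1/\delta)$. Substituting into Eq. (16) and using $\Psi_T\ge1$ finishes the proof. ■

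### 4.3 Consequences for the Peak Support

To make the bound hold on all rounds at once, it suffices to treat about $\nu\log T$ final steps as adversarial. Appendix A carries out this calculation, which gives the following result.

**Corollary 9 (Uniform bound)** *Assume Eq. (10) and a regular schedule, and let $\delta\in(0,1)$. Then $\Psi_T\le7$ for all $T$. With probability at least $1-\delta$, simultaneously for all $T\ge1$,*

$$\|g^r_{T+1}\|^2\le G^2\left(\frac12\log\big(1+\nu\log(T+1)\big)+1000+32\log\frac1\delta\right).$$

*In particular, for $r=\lambda\|\cdot\|_1$ and an absolute constant $C$,*

$$E\|w_{T+1}\|_0\le C\kappa\qquad\text{and}\qquad E[P_T]\le\frac\kappa2\log\big(1+\nu\log(T+1)\big)+C\kappa .$$

Setting $\nu=1/b$ and comparing with Theorem 5 determines the batch size needed to control the peak.

**Corollary 10 (Batch size)** *Fix $r=\lambda\|\cdot\|_1$, $\kappa>4$ and a regular schedule, and let a run of length $T$ use mini-batches of size $b(T)$. The supremum of $E[P_T]$ over all dimensions and instances satisfying Eq. (10) stays bounded as $T\to\infty$ if and only if $b(T)=\Omega(\log T)$.*

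The instance in Theorem 5 depends on $T$. In the sequence space $\ell_2$, a single distribution exhibits the growth along an infinite run. The proof is also in Appendix A.

**Corollary 11 (Iterated logarithm)** *Let $r=\lambda\|\cdot\|_1$ on $\ell_2$, and fix $\kappa>4$ and a regular schedule. Every instance satisfying Eq. (10) has*

$$\limsup_{T\to\infty}\frac{P_T}{\log\log T}\le\frac\kappa2\qquad\text{almost surely.}$$

*There is a distribution over linear losses with gradients of norm at most $G$ for which, with independent mini-batches of any fixed size,*

$$\liminf_{T\to\infty}\frac{P_T}{\log\log T}\ge\frac{\kappa-4}2\qquad\text{almost surely.}$$

With exact subgradients and step sizes satisfying Eq. (14), Theorem 8 gives $\|w_{T+1}\|_0\le83\kappa\Psi_T$ without any smoothness assumption. We close the section by showing that, for each fixed schedule and large $\kappa$, the factor $\Psi_T$ is necessary. The example adapts the classical maximum-of-coordinates function (see Nesterov, 2004, Sec. 3.2.1).

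**Proposition 12** *Let $r=\lambda\|\cdot\|_1$. For any positive $\eta_1,\dots,\eta_T$ there are a non-negative convex $G$-Lipschitz function $f$ and a choice of subgradients $g_t\in\partial f(w_t)$ for which $\|w_{T+1}\|_0\ge\kappa\Psi_T-T$.*

**Proof** Take disjoint blocks $B_1,\dots,B_T$ of coordinates, of sizes $k_t=\lceil\kappa h_t^2\rceil-1$. Let $x_t$ equal $G/\sqrt{k_t}$ on $B_t$ and zero elsewhere, with $x_t=0$ if $k_t=0$. Set $f(w)=\max_t[1-\langle x_t,w\rangle]_+$.

If $w_t$ is non-negative and supported on $B_1\cup\dots\cup B_{t-1}$, then the $t$-th term attains the maximum at $w_t$. We may then choose $g_t=-x_t$, and $w_{t+1}$ is non-negative and supported on $B_1\cup\dots\cup B_t$. By induction this choice is valid on every round. Since $k_t<\kappa h_t^2$, Eq. (8) gives $w_{T+1,j}\ge\eta_tG/\sqrt{k_t}-\lambda S_t>0$ for all $j\in B_t$. Finally, $\sum_tk_t\ge\kappa\Psi_T-T$. ■

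## 5. Derived Bounds for Other Regularizers

The upper bounds use the $\ell_1$ norm only through Eq. (2). The lower bounds transfer whenever there is a linear isometry $J$ that carries the $\ell_1$ update to the update for $r$. In that case we replace each loss $f$ by $f\circ J^*$, where $J^*$ is the adjoint, and the iterates become $Jw_t$.

### 5.1 FOBOS with Berhu and Elastic Net Regularization

For the Berhu penalty considered by Duchi and Singer, and for $\lambda\|w\|_1+\frac c2\|w\|^2$ with $c\ge0$, every subgradient has magnitude at least $\lambda$ on each non-zero coordinate. Eq. (2) and all of the upper bounds therefore hold unchanged. They also hold after adding the indicator of a cube or Euclidean ball centered at the origin, because each entry of a normal vector at $w$ is zero or has the sign of the corresponding entry of $w$.

### 5.2 Extension to Mixed Norms

Let $W$ have $k$ columns, and let $r(W)$ be $\lambda$ times the sum of the $\ell_q$ norms of its rows, where $q\in\{2,\infty\}$. Gradients are measured in the Frobenius norm. Put $\lambda_0=\lambda$ for $q=2$ and $\lambda_0=\lambda/\sqrt k$ for $q=\infty$. On each non-zero row of $W$, a subgradient of $r$ has dual norm $\lambda$, and hence Euclidean norm at least $\lambda_0$. This gives Eq. (2) for the number of non-zero rows.

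Conversely, let $Jw$ be the matrix whose columns all equal $w/\sqrt k$. Then $r(Jw)=\lambda_0\|w\|_1$. The proximal map commutes with permutations of the columns, so it preserves the range of $J$ and acts there as the $\ell_1$ update. All of our upper and lower bounds thus hold for the number of non-zero rows, with $\kappa=G^2/\lambda_0^2$.

### 5.3 Extension to the Nuclear Norm

Let $r(W)=\lambda\|W\|_*$, and let $W=U\Sigma Q^\top$ be a compact singular value decomposition. Every subgradient of $r$ at $W$ has the form $\lambda(UQ^\top+R)$ with $U^\top R=0$ and $RQ=0$ (Watson, 1992). Its squared Frobenius norm is therefore at least $\lambda^2\operatorname{rank}(W)$. The proximal map soft-thresholds the singular values (Cai et al., 2010), so $Jw=\operatorname{diag}(w)$ transfers the examples. All of our upper and lower bounds hold for the rank, with $\kappa=G^2/\lambda^2$.

This answers the question of Zhang et al. (2015) for gradient estimates of Frobenius norm at most $G$. For regular steps and $\kappa>4$, the worst-case expected peak rank grows like $\log\log T$, with a coefficient between $(\kappa-4)/2$ and $\kappa/2$. Under their weaker assumption $E\|g_t\|^2\le G^2$, Theorem 2 still gives $E[\operatorname{rank}(W_{T+1})]\le\kappa\Phi_T$.

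## 6. Conclusions and Future Work

With gradients bounded by $G$, the worst-case support of online FOBOS is $\kappa\Phi_T$ up to a relative error of $4/\kappa$, for every schedule. The method therefore cannot match the guarantee of dual averaging with any non-increasing step sizes. For a fixed convex Lipschitz loss and regular steps, a typical iterate is within a constant factor of that guarantee. Sampling nevertheless produces rare dense iterates, and in the worst case the peak support grows like $\log\log T$.

Two questions remain. First, the additive constants in Theorem 8 and Corollary 9 are large, so for practical horizons Theorem 2 is the numerically stronger bound. It would be useful to know the best constant even for exact subgradients and a fixed step size. Second, our bounds are stated in terms of $\kappa$, which can be much larger than the support of a particular minimizer. Whether the potential of Eq. (4) can be localized to count only the coordinates outside that support is left open.

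## Appendix A. Proofs for the Peak Support

**Proof of Corollary 9** Fix $T$ and let $L=\log(T+1)$. Regularity gives $\eta_s\ge t\eta_t/s$ for $s\ge t$, so $1/h_t\ge t\sum_{s=t}^T1/s$. Consequently,

$$h_t\le\frac{T+1}{t(T-t+1)}=\frac1t+\frac1{T-t+1}\qquad\text{and}\qquad h_t\le\frac1{t\log((T+1)/t)} . \tag{17}$$

The first bound implies $\Psi_T\le4\sum_{k\ge1}k^{-2}<7$.

Let $m=\lfloor\nu L\rfloor+1$ and $\tau=T-m+1$. Since $\lfloor L\rfloor\le T/2$, we have $\tau\ge T/2$. Thus $\eta_t\le2\eta_T$ for $\tau\le t\le T$, and Eq. (3) yields

$$\sum_{t=\tau}^T\omega_t\le1+\tfrac12\log(2m)\le2+\tfrac12\log(1+\nu L).$$

We claim that $\nu Lh_t\le2$ for all $t<\tau$. If $t>(T+1)/2$, the first bound in Eq. (17) gives $h_t\le2/(T-t+1)\le2/m$, which suffices. For $t\le(T+1)/2$, we use the concavity of $t\log((T+1)/t)$. This function equals $L$ at $t=1$ and equals $\frac12(T+1)\log2\ge L/2$ at $t=(T+1)/2$. The second bound in Eq. (17) then gives $h_t\le2/L$, and the claim follows since $\nu\le1$.

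Apply Theorem 8 with failure probability $\delta_T=\delta/(T(T+1))$. As $\log(1/\delta_T)\le2L+\log(1/\delta)$ and $\nu\varepsilon\le1$, the claim gives

$$32\nu\varepsilon\log(1/\delta_T)\le128+32\log(1/\delta).$$

The constant terms total at most $2+119\cdot7+128<1000$. Since $\sum_T\delta_T=\delta$, a union bound proves the simultaneous inequality.

The right side of that inequality is non-decreasing in $T$, so by Eq. (2) it also bounds $\lambda^2P_T$. Integrating the tail gives the bound on $E[P_T]$. The bound on $E\|w_{T+1}\|_0$ follows from the first part of Theorem 8. ■

**Proof of Corollary 11** The upper bound follows from Corollary 9 by letting $\delta\to0$.

For the lower bound, take for each $i\ge1$ the distribution built in the proof of Theorem 5 with window length $m=2^i$, and place these distributions on disjoint sets of coordinates. Draw $X$ from the $i$-th of them with probability $1/(i(i+1))$.

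For large $T$, let $A=\log T/(\log\log T)^2$ and choose $i$ with $A/2<m=2^i\le A$. As in Eq. (12), a window of $m$ rounds is good for the $i$-th distribution with probability at least

$$\left(i(i+1)\,2^{\kappa+2}\right)^{-bm}=T^{-o(1)} .$$

For large $T$, the probability that the first $T$ rounds contain no good window is therefore at most $\exp(-\lfloor T/m\rfloor/\sqrt T)$, which is summable in $T$. By the Borel-Cantelli lemma and the last step in the proof of Theorem 5, almost surely, for all large $T$,

$$P_T\ge\frac{\kappa-4}2\log(2m+1)\ge\frac{\kappa-4}2\log A=\left(\frac{\kappa-4}2-o(1)\right)\log\log T .$$

■

## Appendix B. Online Sparsity with Bounded Iterates

Corollary 7 of Duchi and Singer (2009) obtains $O(GD\sqrt T)$ regret with $\eta_t=D/(4G\sqrt t)$ when the iterates stay within distance $D$ of the comparator. The next result determines the worst-case support in this regime when the comparator is the origin.

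**Proposition 13** *Let $r=\lambda\|\cdot\|_1$, $\kappa>4$, $T\ge4$ and $\eta_t=D/(4G\sqrt t)$. Every run with $\|g_t\|\le G$ and $\|w_t\|\le D$ for all $t$ satisfies*

$$\|w_{T+1}\|_0\le\frac\kappa4\log T+26\kappa .$$

*There is such a run, on linear losses for which the origin is the best fixed predictor, with $\|w_{T+1}\|_0\ge\frac{\kappa-4}4\log T$.*

**Proof** For $\tau=T-m+1$ we have $m\eta_T\le S_\tau\le2m\eta_T$, because $\sum_{t=\tau}^Tt^{-1/2}\le2(\sqrt T-\sqrt{T-m})\le2m/\sqrt T$.

For the upper bound, take $m=\lceil\sqrt T\rceil$ and apply Lemma 6 with $y_\tau=0$. Then $V_r(y_\tau,S_\tau)=0$ and $\|u_\tau\|\le D/S_\tau\le4G$. By Eq. (3),

$$\|g^r_{T+1}\|^2\le G^2\left(16+8+1+\tfrac12\log(4\sqrt T)\right)\le G^2\left(26+\tfrac14\log T\right).$$

For the lower bound, take $m=\lfloor\sqrt T\rfloor$. Use zero losses before round $\tau$, and the losses of Theorem 3 for the steps $\eta_\tau,\dots,\eta_T$ afterwards. Then $\|w_t\|\le GS_\tau\le D$ throughout. As in Corollary 4, the final support has size at least $\frac{\kappa-4}2\log(2m+1)\ge\frac{\kappa-4}4\log T$.

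It remains to identify the best fixed predictor. For each coordinate $j$,

$$\sum_tx_{t,j}\le\frac1{\eta_T}\sum_t\eta_tx_{t,j}\le\frac{\lambda'S_\tau}{\eta_T}.$$

The inequality $S_\tau\le2m\eta_T$ is strict because $m<T$, and $2m\le T$ because $T\ge4$. Choosing $\lambda'$ close enough to $\lambda$ therefore gives $\sum_tx_{t,j}<\lambda T$. The origin then minimizes the total regularized loss. ■
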